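\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\spn}{\operatorname{span}}

\title{\LARGE \bf Distributed Gradient Methods with Dependent Errors: Minimax Time for a Shared Objective and the Lov\'asz Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a network of agents can reduce gradient noise when the errors of different agents are dependent. The agents share a smooth, strongly convex objective with condition number at least two and unrestricted dimension. Their errors are unbiased and independent over time. For every network of communication delays and every known bound on the covariance between agents, we determine the minimax running time up to a universal constant. The lower bound covers all randomized methods with arbitrary messages and uses Gaussian errors whose covariance depends on the query point. We then assume only a common variance bound and a known graph $H$ of the pairs of agents that may be dependent. In this case, the optimal asymptotic speedup over a single agent is exactly the Lov\'asz number $\vartheta(H)$. The Lov\'asz numbers of neighborhoods determine the running time, up to a constant on planar networks and grids of fixed dimension, and up to $\mathcal{O}(\log n)$ on every network of $n$ agents. For distinct local objectives, we find the exact asymptotic speedup. Our construction also removes the logarithmic gap in the known minimax rate for smooth convex optimization with intermittent communication and independent errors.
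\end{abstract}

\section{INTRODUCTION}

Suppose that $n$ agents, linked by a communication network, wish to solve
\begin{equation}
\label{eq:prob}
\min_{x\in\R^p} f(x),
\end{equation}
and that each of them observes only noisy gradients of $f$. This is the situation of learners that draw data from one population, or of sensors that estimate one parameter. The agents cooperate in order to reduce the noise.

Many distributed methods reduce its variance by a factor of $n$, as a mini-batch of size $n$ would \cite{lian,pu,source}. Our starting point is the work of Iakovidou and Wei \cite{source}, who establish this effect for the nested method NEAR-DGD \cite{berahas}, also for distinct local objectives. Their stated assumption on the errors concerns one agent at a time: zero mean and bounded variance. Their lemma on the average stochastic gradient also uses, implicitly, that different agents have uncorrelated errors. Some such condition is needed, because $n$ copies of one error do not average out. It can fail when agents share data sources or sense the same disturbance. We therefore ask what mini-batch a network is worth when its errors are dependent, and how long the network needs to realize that gain.

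The closest minimax results assume independent errors. Woodworth, Bullins, Shamir and Srebro \cite{wbss} found the optimal convex rate under intermittent communication up to a factor $\log^2 n$. Tyurin and Richt\'arik \cite{tr} and Tyurin \cite{tyurin} treat a shared nonconvex objective on general networks. Their lower bounds apply to zero-respecting methods and also lose powers of $\log n$. These arguments hide each new direction behind a rare event, as in \cite{arjevani}, and the logarithms appear because one of many agents may be lucky. Recent work also covers convex problems over gossip networks \cite{kluger} and agents with unequal variances \cite{chen}. An effective number of neighbors for independent noise is studied in \cite{vogels}, and the effect of deliberately injected correlated noise on decentralized SGD is analyzed in \cite{allouah}.

We prove the following for smooth, strongly convex $f$ with condition number $\kappa\geq2$, in unrestricted dimension, with errors that are independent over time.

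\begin{enumerate}
\item For any delays and any known covariance bound, the minimax time to reduce the initial optimality gap by a given factor of at least $8$ equals the explicit quantity \eqref{eq:T}, up to a universal constant (Theorem~\ref{thm:cov}).
\item Suppose that only a variance bound and a dependency graph $H$ are known. Then the same formula holds with Lov\'asz numbers as batch sizes. It is tight up to a padding parameter of the network, which is $\mathcal{O}(1)$ for planar networks and $\mathcal{O}(\log n)$ always (Theorem~\ref{thm:dep}).
\item In that setting, the optimal asymptotic speedup in mean squared error is exactly $\vartheta(H)$. For distinct local objectives it is given by a related semidefinite program (Theorem~\ref{thm:exact}).
\end{enumerate}
For convex $f$ and independent errors, we also remove the factor $\log^2 n$ from the bound of \cite{wbss} (Corollary~\ref{cor:inter}).

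The upper bounds combine standard tools: restarted accelerated stochastic gradient steps \cite{gl}, batches collected around a leader \cite{tr}, and minimum variance weights. The main contribution is the lower bound. It starts from Nesterov's chain \cite{nesterov}, with links of bounded slope \cite{wbss}, randomly hidden directions \cite{ws} and local smoothing \cite{gn}. The new ingredient is a convex gate that keeps each link closed until the previous direction is known to within a constant angle. With this gate, Gaussian noise can replace rare events. Gaussian noise can be given any covariance between agents, and in high dimension no agent is lucky.

Section~\ref{sec:algo} defines the method and its running time. Section~\ref{sec:anal} contains the upper and lower bounds, Section~\ref{sec:ex} evaluates them on examples, and Section~\ref{sec:concl} concludes.

\subsection{Notation}

The set of agents is $V=\{1,\dots,n\}$ and $\one$ is the vector of ones. The minimizer of $f$ is $x^\star$, and $F(x)=f(x)-f(x^\star)$. We write $H[A]$ for the subgraph of $H$ induced by $A\subseteq V$. The symbol $\asymp$ denotes equality up to universal constant factors.

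\subsection{Assumptions}

\begin{assum}\label{as:f}\textbf{(Objective)}
The function $f$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\geq2$ and $F(0)\leq\Delta$. The target accuracy satisfies $0<\epsilon\leq\Delta/8$.
\end{assum}

\begin{assum}\label{as:net}\textbf{(Network and methods)}
Time is divided into slots $k=1,2,\dots$. A message from agent $l$ to agent $i$ takes $d(l,i)$ slots, where $d$ is an integer-valued pseudometric. Write
\begin{equation}
\label{eq:order}
(l,k')\prec(i,k)\quad\text{if}\quad k'+d(l,i)<k .
\end{equation}
In slot $k$, agent $i$ queries a point $x_{i,k}$ and receives $g_i(x_{i,k},\xi_{i,k})$. The query may be any measurable function of a shared random seed and of the replies at all $(l,k')\prec(i,k)$. The output after $K$ slots is $\hat x=x_{1,K+1}$.
\end{assum}

Thus messages, memory and arithmetic are unrestricted, as in the graph oracle model \cite{graph}. The label of the output agent is arbitrary.

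The vectors $(\xi_{1,k},\dots,\xi_{n,k})$ are independent and identically distributed over $k$. For every $x$, the errors $e_i(x)=g_i(x,\xi_i)-\nabla f(x)$ have mean zero. We fix $\sigma>0$ and describe the dependence between agents in one of two ways.

\begin{assum}\label{as:cov}\textbf{(Covariance bound)}
A positive semidefinite matrix $\Sigma\in\R^{n\times n}$ is given, and $\E\|\sum_i w_ie_i(x)\|^2\leq\sigma^2w^T\Sigma w$ for all $x\in\R^p$ and $w\in\R^n$.
\end{assum}

\begin{assum}\label{as:dep}\textbf{(Dependency graph)}
A graph $H$ on $V$ is given. If $i\neq l$ are not adjacent in $H$, then $\xi_i$ and $\xi_l$ are independent. Moreover, $\E\|e_i(x)\|^2\leq\sigma^2$ for all $i$ and $x$.
\end{assum}

The graph $H$ need not be related to the communication network. Methods know $d,\mu,L,\Delta,\sigma,\epsilon$ and either $\Sigma$ or $H$. Let $K^\star_\Sigma$ be the least $K$ such that, in every dimension $p$, some method achieves $\E F(\hat x)\leq\epsilon$ on all instances that satisfy Assumptions~\ref{as:f} and \ref{as:cov}. Define $K^\star_H$ in the same way from Assumption~\ref{as:dep}.

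\section{Algorithm}
\label{sec:algo}

\subsection{Effective batch sizes}

For nonempty $A\subseteq V$, let $\mathcal{W}(A)$ be the set of $w\in\R^n$ that are supported on $A$ and satisfy $\one^Tw=1$. The capacity of $A$ is
\begin{equation*}
\capa_\Sigma(A)=\Big(\min_{w\in\mathcal{W}(A)}w^T\Sigma w\Big)^{-1}\in(0,\infty],
\end{equation*}
and $\capa_\Sigma(\emptyset)=0$. This is the precision of the generalized least squares estimate of a common mean, and it equals $|A|$ when $\Sigma=I$. If it is finite, every $w$ supported on $A$ satisfies
\begin{equation}
\label{eq:cap}
(\one^Tw)^2\leq\capa_\Sigma(A)\,w^T\Sigma w .
\end{equation}

Let $\mathcal{C}(H)$ be the set of positive semidefinite matrices that have unit diagonal and vanish on distinct nonadjacent pairs. The Lov\'asz number of $H$ is
\begin{equation*}
\vartheta(H)=\min\{t: t\Sigma\succeq\one\one^T,\ \Sigma\in\mathcal{C}(H)\}.
\end{equation*}
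This is the formula of \cite[Theorem 3]{lovasz}, written for the matrix $tI+\one\one^T-t\Sigma$. Equivalently, $\vartheta(H)=\min_{\Sigma\in\mathcal{C}(H)}\capa_\Sigma(V)$. Both $\capa_\Sigma(A)$ and $\vartheta(H[A])$ are nondecreasing in $A$.

Let $B(o,T)=\{i:d(i,o)<T\}$. The time that agent $o$ needs to collect a batch of effective size $b>0$ is measured by
\begin{align*}
\tau_\Sigma(o,b)&=\min\{T\geq1: T\capa_\Sigma(B(o,T))\geq b\},\\
\tau_H(o,b)&=\min\{T\geq1: T\,\vartheta(H[B(o,T)])\geq b\},
\end{align*}
where $T$ ranges over the integers. By monotonicity, either function satisfies
\begin{equation}
\label{eq:tau}
\begin{split}
\tau(o,Cb)&\leq\lceil C\rceil\,\tau(o,b),\\
\tau(o',b)&\leq\tau(o,b)+d(o,o').
\end{split}
\end{equation}

\subsection{The nested method}

The method has $S=\lceil\log_2(\Delta/\epsilon)\rceil$ stages. Stage $s$ has a leader $o_s$ and an effective batch size
\begin{equation*}
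b_s=\frac{2^s\sigma^2}{\mu\Delta\sqrt\kappa}.
\end{equation*}
With $o_{S+1}=1$, the leaders are chosen to attain
\begin{equation}
\label{eq:T}
\mathcal{T}=\min_{o_1,\dots,o_S}\sum_{s=1}^S\Big(\sqrt\kappa\,\tau(o_s,b_s)+d(o_s,o_{s+1})\Big),
\end{equation}
which is a shortest path problem. We write $\mathcal{T}_\Sigma$ or $\mathcal{T}_H$ according to the choice of $\tau$.

In stage $s$, let $T=\tau(o_s,b_s)$ and $A=B(o_s,T)$, and let $w\in\mathcal{W}(A)$ be the weights of Lemma~\ref{lem:weights} below. To estimate $\nabla f(x)$, the leader sends $x$ to $A$. Each agent in $A$ averages $2T$ stochastic gradients at $x$, and the leader combines these averages with the weights $w$. This produces a vector $\bar g(x)$ within $4T$ slots.

The stage starts from $y_{-1}=y_0$, which is the result of the previous stage, or $0$ if $s=1$. With $\theta=1/\sqrt\kappa$, the leader computes
\begin{equation}
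\label{eq:iter}
\begin{split}
x_k&=y_{k-1}+(1-\theta)(y_{k-1}-y_{k-2}),\\
y_k&=x_k-\bar g(x_k)/L,
\end{split}
\end{equation}
for $k=1,\dots,N_0$, where $N_0=\lceil8\sqrt\kappa\rceil$. It then sends $\bar y=N_0^{-1}\sum_{k=1}^{N_0}y_k$ to $o_{s+1}$. As in NEAR-DGD, several communication steps are nested inside each gradient step. Here their number is set by the noise.

\section{Convergence Analysis}
\label{sec:anal}

\subsection{Preliminaries}

We first show that one set of weights works against every dependence that $H$ allows.

\begin{lem}\label{lem:weights}\textbf{(Optimal weights)}
Let $A\subseteq V$ be nonempty. There is $w\in\mathcal{W}(A)$, depending only on $A$ and on $\Sigma$ or $H$, such that for all $x$ the variance $\E\|\sum_iw_ie_i(x)\|^2$ is at most $\sigma^2/\capa_\Sigma(A)$ under Assumption~\ref{as:cov}, and at most $\sigma^2/\vartheta(H[A])$ under Assumption~\ref{as:dep}.
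\end{lem}
\begin{proof}
The first claim is the definition of capacity. For the second, we may take $A=V$. The set $\mathcal{C}(H)$ is compact and convex, and $w^T\Sigma w$ is convex in $w$ and linear in $\Sigma$. The minimax theorem \cite{sion} gives
\begin{equation}
\label{eq:minimax}
\min_{w\in\mathcal{W}(V)}\max_{\Sigma\in\mathcal{C}(H)}w^T\Sigma w=\frac1{\vartheta(H)}.
\end{equation}
The minimum is attained because $I\in\mathcal{C}(H)$ makes the inner maximum coercive. The matrix with entries $\sigma^{-2}\E\langle e_i(x),e_l(x)\rangle$ is positive semidefinite, vanishes on distinct nonadjacent pairs, and has diagonal entries at most one. Raising these entries to one gives a member of $\mathcal{C}(H)$ that dominates it.
\end{proof}

The next estimate is standard (cf.\ \cite{gl}), and we prove it for completeness.

\begin{lem}\label{lem:stage}\textbf{(One stage)}
If each $\bar g(x_k)$ in \eqref{eq:iter} is conditionally unbiased with variance at most $v^2$, then
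\begin{equation*}
\E F(\bar y)\leq\frac14\,\E F(y_0)+\frac{v^2}{\mu\sqrt\kappa}.
\end{equation*}
\end{lem}
\begin{proof}
Put $\bar g_k=\bar g(x_k)$ and $r_k=y_k-(1-\theta)y_{k-1}-\theta x^\star$. Then $r_{k-1}=x_k-(1-\theta)y_{k-1}-\theta x^\star$ and $r_k=r_{k-1}-\bar g_k/L$. Smoothness and convexity yield
\begin{equation*}
\begin{split}
&F(y_k)-(1-\theta)F(y_{k-1})\leq\langle\nabla f(x_k),r_k\rangle+\frac{\|\bar g_k\|^2}{2L}\\
&\quad=\frac L2\big(\|r_{k-1}\|^2-\|r_k\|^2\big)+\langle\nabla f(x_k)-\bar g_k,r_k\rangle .
\end{split}
\end{equation*}
The last term has expectation at most $v^2/L$. Also $\frac L2\|r_0\|^2=\frac\mu2\|y_0-x^\star\|^2\leq F(y_0)$. Summing over $k$ gives $\theta\sum_k\E F(y_k)\leq2\E F(y_0)+N_0v^2/L$. We divide by $\theta N_0\geq8$ and use convexity.
\end{proof}

For the lower bound under Assumption~\ref{as:dep}, we need one covariance that is unfavorable around all agents at once. Call the network \emph{$\chi$-padded}, with $\chi\geq1$, if the following holds for every $R>0$. There is a random partition of $V$ into clusters of diameter less than $R$, such that each ball $B(o,R/\chi)$ lies in one cluster with probability at least $1/2$.

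Every network with $n\geq2$ is $\mathcal{O}(\log n)$-padded \cite{bartal}. Shortest path metrics of planar graphs \cite{kpr} and of grids of fixed dimension \cite{gkl} are $\mathcal{O}(1)$-padded. If all delays between distinct agents are equal, then $\chi=1$. The next proof glues partitions of different scales, a device familiar from metric geometry \cite{leenaor}.

\begin{lem}\label{lem:glue}\textbf{(Unfavorable covariance)}
Let the network be $\chi$-padded and let $b>0$. There is $\Sigma\in\mathcal{C}(H)$ such that $\tau_\Sigma(o,b)\geq\tau_H(o,b)/(24\chi)$ for all $o\in V$.
\end{lem}
\begin{proof}
Write $t(o)=\tau_H(o,b)$. For $R=1,2,4,\dots$, draw a padded partition of scale $R$. On each cluster $C$, place a matrix that attains $\vartheta(H[C])$. Let $\Sigma^R\in\mathcal{C}(H)$ be the expectation of the resulting block diagonal matrix.

Let $D_R$ be the diagonal indicator matrix of $\{i:R<t(i)\leq8R\}$. Each agent lies in at most three of these sets. Hence $\frac13\sum_RD_R\Sigma^RD_R$ has diagonal entries at most one. Raising them to one defines $\Sigma\in\mathcal{C}(H)$.

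The claim is trivial if $t(o)=1$. Otherwise, choose $R$ with $2R\leq t(o)<4R$. By \eqref{eq:tau}, $R<t(i)<5R$ on $B(o,R)$, so $D_R$ is the identity there. The cluster of $o$ lies in $B(o,R)$, and $\vartheta(H[B(o,R)])<b/R$ because $R<t(o)$. By \eqref{eq:cap} and padding, every $w\in\mathcal{W}(B(o,R/\chi))$ satisfies
\begin{equation*}
w^T\Sigma w\geq\frac13\,w^T\Sigma^Rw\geq\frac{R}{6b}.
\end{equation*}
Thus $T\capa_\Sigma(B(o,T))<b$ whenever $T<R/(6\chi)$. It follows that $\tau_\Sigma(o,b)\geq R/(6\chi)\geq t(o)/(24\chi)$.
\end{proof}

\subsection{A Hard Instance}

Set
\begin{gather*}
q=e^{-7/\sqrt\kappa},\qquad\rho=\frac{1-q}4,\qquad\gamma=\frac{\sqrt\kappa\,\ln2}{14},\\
M=\Big\lfloor\gamma\log_2\frac\Delta{4\epsilon}\Big\rfloor+1 .
\end{gather*}
Then $q^{2\gamma}=1/2$ and $q^{2(M-1)}\geq4\epsilon/\Delta$. Fix $N\geq M$ with $q^{2N}\leq q^{2(M-1)}/9$. For $j=1,\dots,N$, let
\begin{gather*}
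a_j=\sqrt{\frac{\Delta(1-q^2)}\mu}\;q^{j-1},\qquad\delta_j=\mu\sum_{l=j}^Na_l,\\
\lambda_j=\frac{4a_j}{(1-q)\kappa},\qquad\beta_j=\frac{\sigma^2q^{-2(j-1)}}{36\mu\Delta\sqrt\kappa}.
\end{gather*}
We have $(1-q)^2/q\geq(\ln q)^2=49/\kappa$ and $(1+q)/(1-q)\leq1+2\sqrt\kappa/7\leq\sqrt\kappa$. Together with $\delta_j\leq\mu a_j/(1-q)$, these give
\begin{equation}
\label{eq:par}
\frac{\delta_j}{\lambda_j}\leq\frac L4,\quad
36\delta_j^2\beta_j\leq\sigma^2,\quad
\lambda_j\leq\frac{4(1-q)}{49}a_{j-1},
\end{equation}
the last for $j\geq2$.

Split $x=(x^1,\dots,x^N)$ into blocks in $\R^m$, and let $u^1,\dots,u^N\in\R^m$ be unit vectors. For a unit vector $u$, put
\begin{equation*}
C_u=\{v:\|v\|\leq1,\ \langle v,u\rangle\leq\rho\},\quad\phi_u(y)=\max_{v\in C_u}\langle v,y\rangle .
\end{equation*}
The function $\phi_u$ is convex and $1$-Lipschitz. It satisfies $\phi_u(y)\geq\|y-\langle u,y\rangle u\|$, and $\phi_u(tu)=\rho t$ for $t\geq0$. For $j\geq2$, define a link and its gate by
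\begin{align*}
h_j^{\rm link}(y,y')&=\langle u^{j-1},y\rangle-\langle u^j,y'\rangle-4\lambda_j,\\
h_j^{\rm gate}(y,y')&=\phi_{u^{j-1}}(y)+\rho\|y'\| .
\end{align*}
Let $h_j$ be their maximum, and let
\begin{equation*}
\tilde h_j(z)=\min_{z'}\Big\{h_j(z')+\frac{\|z-z'\|^2}{2\lambda_j}\Big\}
\end{equation*}
be its Moreau envelope. The objective is
\begin{equation}
\label{eq:hard}
f(x)=\frac\mu2\|x\|^2-\delta_1\langle u^1,x^1\rangle+\sum_{j=2}^N\delta_j\tilde h_j(x^{j-1},x^j).
\end{equation}
We call block $j$ of $x$ \emph{unaligned} if $|\langle u^j,x^j\rangle|\leq\frac12\|x^j\|$, and \emph{blind} if $|\langle u^j,x^j\rangle|\leq\rho\|x^j\|$. A blind block is unaligned. We write $\nabla_jf$ for block $j$ of the gradient.

\begin{lem}\label{lem:f}\textbf{(Gated chain)}
The function \eqref{eq:hard} has the following properties.
\begin{enumerate}
\item[(a)] It satisfies Assumption~\ref{as:f}, and $x^\star=(a_ju^j)_{j\leq N}$.
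\item[(b)] If blocks $M,\dots,N$ of $x$ are unaligned, then $F(x)\geq4\epsilon/3$.
\item[(c)] If block $j$ is unaligned and all later blocks are blind, then $\nabla_lf(x)\in\spn(x^l)$ for all $l>j$.
\item[(d)] If block $j$ is unaligned, there is a unique $c_j(x)$ with $\nabla_jf(x)-c_j(x)u^j\in\spn(x^j)$, and $|c_j(x)|\leq3\delta_j$.
\end{enumerate}
\end{lem}
\begin{proof}
The envelope $\tilde h_j$ is convex and $1/\lambda_j$-smooth. Its gradient is $(z-z')/\lambda_j\in\partial h_j(z')$, where $z'$ is the proximal point. Both branches of $h_j$ are $1$-Lipschitz in each block, so each block of $\nabla\tilde h_j$ has norm at most one. We will use the following observation twice. If one branch is the larger one at its own proximal point, then this is also the proximal point of $h_j$.

(a) The terms with even $j$ act on disjoint pairs of blocks, and so do those with odd $j$. By \eqref{eq:par}, $f$ is smooth with constant $\mu+L/2\leq L$. It is clearly $\mu$-strongly convex.

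At $(a_{j-1}u^{j-1},a_ju^j)$, the proximal point of $h_j^{\rm link}$ is $((a_{j-1}-\lambda_j)u^{j-1},(a_j+\lambda_j)u^j)$. By \eqref{eq:par}, at that point
\begin{equation*}
\begin{split}
h_j^{\rm link}&=(1-q)a_{j-1}-6\lambda_j\geq\tfrac12(1-q)a_{j-1}\\
&\geq\rho(a_{j-1}+a_j)=h_j^{\rm gate}.
\end{split}
\end{equation*}
Hence, at $(a_{j-1}u^{j-1},a_ju^j)$, the envelope has value $a_{j-1}-a_j-5\lambda_j$ and gradient $(u^{j-1},-u^j)$. With $\delta_{N+1}=0$, block $j$ of $\nabla f$ at $(a_lu^l)_l$ is $(\mu a_j-\delta_j+\delta_{j+1})u^j=0$. This identifies $x^\star$.

Since $h_j\geq0=h_j(0)$, we have $f(0)=0$. Using $\delta_j\lambda_j\leq\frac4{49}\mu a_{j-1}^2$, we obtain
\begin{equation*}
F(0)=\frac\mu2\sum_{j=1}^Na_j^2+5\sum_{j=2}^N\delta_j\lambda_j\leq\mu\sum_{j=1}^Na_j^2\leq\Delta .
\end{equation*}

(b) An unaligned block satisfies $\|x^j-a_ju^j\|^2\geq\frac34a_j^2$. By strong convexity,
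\begin{equation*}
F(x)\geq\tfrac38\Delta\big(q^{2(M-1)}-q^{2N}\big)\geq\tfrac13\Delta q^{2(M-1)}\geq\tfrac43\epsilon .
\end{equation*}

(c) Let $l>j$. Block $l-1$ is unaligned, so $\langle u^{l-1},x^{l-1}\rangle\leq\phi_{u^{l-1}}(x^{l-1})$. Block $l$ is blind, so $-\langle u^l,x^l\rangle\leq\rho\|x^l\|$. Thus $h_l^{\rm gate}-h_l^{\rm link}\geq4\lambda_l$ at $(x^{l-1},x^l)$. The proximal map of the gate moves each block by at most $\lambda_l$, which changes this difference by at most $4\lambda_l$. The observation therefore applies to the gate, and
\begin{equation*}
\nabla\tilde h_l=\big(\Pi_{C_{u^{l-1}}}(x^{l-1}/\lambda_l),\ \Pi_{\{\|v\|\leq\rho\}}(x^l/\lambda_l)\big),
\end{equation*}
where $\Pi$ denotes projection. The second component is a multiple of $x^l$.

If $l<N$, block $l$ also receives the term $\delta_{l+1}\Pi_{C_{u^l}}(x^l/\lambda_{l+1})$. Since block $l$ is blind, the projection of $x^l/\lambda_{l+1}$ on the unit ball already lies in $C_{u^l}$. So this term is also a multiple of $x^l$.

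(d) The function $f$ is invariant under the reflection of block $j$ in $\spn(x^j,u^j)$, so $\nabla_jf(x)$ lies in that span. The vector $\nabla_jf(x)-\mu x^j$ has norm at most $\delta_j+\delta_{j+1}\leq2\delta_j$. The distance from $u^j$ to $\spn(x^j)$ is at least $\sqrt3/2$. Hence $c_j$ is unique, and $|c_j|\leq4\delta_j/\sqrt3\leq3\delta_j$.
\end{proof}

We now define the oracle. Fix positive semidefinite matrices $\Sigma_1,\dots,\Sigma_N\in\R^{n\times n}$. Let $\xi_i=(\xi_i^1,\dots,\xi_i^N)$, where the families $(\xi_i^j)_{i\in V}$ are independent centered Gaussian vectors with covariances $\Sigma_j\otimes I_m$. Given $x$, let $J$ be the largest index with $\nabla_Jf(x)\notin\spn(x^J)$. If $J$ exists and block $J$ is unaligned, the error $e_i(x)$ equals
\begin{equation}
\label{eq:noise}
2c_J(x)\sqrt{\beta_J/m}\;\xi_i^J
\end{equation}
in block $J$ and vanishes elsewhere. Otherwise $e_i(x)=0$.

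By Lemma~\ref{lem:f}(d) and \eqref{eq:par}, the error \eqref{eq:noise} satisfies $\E\|\sum_iw_ie_i(x)\|^2\leq\sigma^2w^T\Sigma_Jw$. Thus Assumption~\ref{as:cov} holds if all $\Sigma_j$ equal $\Sigma$, and Assumption~\ref{as:dep} holds if all $\Sigma_j$ lie in $\mathcal{C}(H)$. In the latter case, any two disjoint groups of agents with no edge between them are even independent.

The next lemma limits the speed at which the directions $u^j$ can be learned. Here $\prec$ may be any strict partial order on $V\times\{1,\dots,K+1\}$ in which predecessors belong to earlier slots. A set is \emph{upward closed} if it contains all successors of its members.

\begin{lem}\label{lem:hide}\textbf{(Hidden directions)}
Let $U_0\supseteq U_1\supseteq\dots\supseteq U_N$ be upward closed sets, with $U_0=V\times\{1,\dots,K+1\}$. Suppose that, for every $j\geq1$ and $P\notin U_j$, the set $A=\{P'\in U_{j-1}:P'\prec P\}$ satisfies
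\begin{equation}
\label{eq:budget}
\sum_k\capa_{\Sigma_j}\big(\{i:(i,k)\in A\}\big)\leq\beta_j .
\end{equation}
Suppose also that $(1,K+1)\notin U_M$. Then, for all large $m$, every method has $\E F(\hat x)>\epsilon$ for some $u^1,\dots,u^N$.
\end{lem}
\begin{proof}
Draw the $u^j$ independently and uniformly from the unit sphere. Let $\ell(P)=\max\{j:P\in U_j\}$. Call a query at $P$ \emph{good} if block $\ell(P)+1$ is unaligned and all later blocks are blind. Every query is good if $\ell(P)=N$. Consider a modified run in which queries that are not good receive the reply $0$. We show that all its queries are good with probability tending to one as $m\to\infty$, uniformly over methods.

\emph{Step 1: the content of a reply.} Call the numbers $\langle u^l,x^l\rangle$ and $\|x^l\|$, for $l\leq N$, the scalars of $x$. The value \eqref{eq:hard} does not change when one orthogonal map is applied to both $x^l$ and $u^l$. Consequently, the scalars determine $J$ and whether the query is good, and $\nabla_lf(x)$ is determined by the scalars, $x^l$ and $u^l$. For an unaligned block, $c_l(x)$ and $\nabla_lf(x)-c_l(x)u^l$ are determined by the scalars and $x^l$.

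Consider a good query at $P'=(i,k)$ with $j=\ell(P')+1\leq N$. By Lemma~\ref{lem:f}(c), the blocks $l>j$ of the reply have $c_l=0$ and carry no noise. If $c_j\neq0$, then $J=j$. In either case, block $j$ of the reply is $(\nabla_jf-c_ju^j)+c_j\hat u^j_{P'}$, where
\begin{equation*}
\hat u^j_{P'}=u^j+2\sqrt{\beta_j/m}\;\xi^j_{i,k}.
\end{equation*}

Now fix $j$ and $P\notin U_j$. Condition on the seed, and on the directions and noise of all blocks other than $j$. Every $P'\prec P$ has $\ell(P')\leq j-1$, with equality exactly on $A$. Hence the query at $P$ in the modified run is computed from the vectors $(\hat u^j_{P'})_{P'\in A}$ and from at most $nK$ adaptively chosen inner products with $u^j$.

\emph{Step 2: reduction to one observation.} Suppose that $A\neq\emptyset$. The noise vectors indexed by $A$ have covariance $\Sigma_A\otimes I_m$, where $\Sigma_A$ is block diagonal over slots. By \eqref{eq:cap}, \eqref{eq:budget} and the Cauchy--Schwarz inequality, $\Sigma_A\succeq\one\one^T/\beta_j$. We may therefore realize these vectors as a common term $\zeta/\sqrt{\beta_j}$, with $\zeta\sim\mathcal{N}(0,I_m)$, plus an independent Gaussian remainder. After conditioning on the remainder, all the $\hat u^j_{P'}$ are known translates of
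\begin{equation*}
Y=u^j+2\zeta/\sqrt m .
\end{equation*}

\emph{Step 3: the inner products.} Let $v_0=Y/\|Y\|$. By the law of large numbers, $\langle u^j,v_0\rangle\to1/\sqrt5$ in probability. List the $j$-th blocks of the queries at the points $P'\preceq P$ in order of time. By the Gram--Schmidt process, choose orthonormal vectors $v_1,v_2,\dots$, orthogonal to $v_0$, such that the $t$-th listed block lies in $\spn(v_0,\dots,v_t)$. We can take $v_t$ to be a function of $Y$ and $\langle u^j,v_0\rangle,\dots,\langle u^j,v_{t-1}\rangle$.

Given $Y$, the density of $u^j$ on the sphere depends only on $\langle u^j,v_0\rangle$. By induction, given $Y$ and the first $t$ inner products, the component of $u^j$ orthogonal to $v_0,\dots,v_{t-1}$ is uniform on a sphere of radius at most one. Thus $\E\langle u^j,v_t\rangle^2\leq1/(m-t)$ for $t\geq1$. There are at most $nK+1$ such vectors, so the query $x$ at $P$ satisfies
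\begin{equation*}
|\langle u^j,x^j\rangle|\leq\big(1/\sqrt5+o(1)\big)\|x^j\|,
\end{equation*}
where $o(1)$ tends to zero in probability, uniformly over methods. Since $1/\sqrt5<1/2$, block $j$ is unaligned with probability tending to one.

If $A=\emptyset$, the same argument without $Y$ and $v_0$ shows that block $j$ is blind with probability tending to one. This case includes all $P\notin U_{j-1}$, because $U_{j-1}$ is upward closed.

\emph{Step 4: conclusion.} The number of pairs $(j,P)$ does not depend on $m$. For large $m$, all queries of the modified run are therefore good with probability greater than $3/4$. On this event, the modified run and the true run coincide. Since $\ell(1,K+1)<M$, Lemma~\ref{lem:f}(b) then gives $F(\hat x)\geq4\epsilon/3$. Hence $\E F(\hat x)>\epsilon$ on average over the directions, and so for some choice of them.
\end{proof}

\subsection{Main Results}

We can now show that no method improves on that of Section~\ref{sec:algo} by more than a constant factor.

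\begin{thm}\label{thm:cov}\textbf{(Minimax time under a covariance bound)}
There is a universal constant $c>0$ such that, under Assumptions~\ref{as:f}, \ref{as:net} and \ref{as:cov},
\begin{equation*}
c\,\mathcal{T}_\Sigma\leq K^\star_\Sigma\leq36\,\mathcal{T}_\Sigma .
\end{equation*}
\end{thm}
\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lem:weights} and independence over slots, the estimator of stage $s$ has variance at most $\sigma^2/(2b_s)=\mu\sqrt\kappa\,\Delta2^{-s-1}$. By Lemma~\ref{lem:stage} and induction, the expected gap after stage $s$ is at most $\Delta2^{-s}$. This is at most $\epsilon$ for $s=S$. Since $N_0\leq9\sqrt\kappa$, stage $s$ takes at most $36\sqrt\kappa\,\tau_\Sigma(o_s,b_s)+d(o_s,o_{s+1})$ slots.

\emph{Lower bound.} Let $K=K^\star_\Sigma$, and take $\Sigma_j=\Sigma$ for all $j$. Starting from the full set $U_0$, let $(o,k)\in U_j$ if there is $(i,k')\in U_{j-1}$ with
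\begin{equation*}
(i,k')\prec(o,k)\quad\text{and}\quad k-k'\geq\tau_{\Sigma_j}(o,\beta_j).
\end{equation*}
These sets are upward closed by \eqref{eq:order} and \eqref{eq:tau}, and therefore nested.

To check \eqref{eq:budget}, let $P=(o,k)\notin U_j$ with $A\neq\emptyset$, and let $k-T$ be the earliest slot that occurs in $A$. Then $T<\tau_{\Sigma_j}(o,\beta_j)$. The set $A$ meets at most $T$ slots, and all its agents lie in $B(o,T)$. So the sum in \eqref{eq:budget} is at most $T\capa_{\Sigma_j}(B(o,T))<\beta_j$.

Lemma~\ref{lem:hide} now forces $(1,K+1)\in U_M$. Unwinding the definition gives a chain $(i_0,k_0)\prec\dots\prec(i_M,k_M)=(1,K+1)$ with $k_j-k_{j-1}\geq\tau_{\Sigma_j}(i_j,\beta_j)$. Hence
\begin{equation}
\label{eq:chain}
\sum_{j=1}^M\tau_{\Sigma_j}(i_j,\beta_j)\leq K,\qquad\sum_{j=1}^Md(i_{j-1},i_j)\leq K .
\end{equation}

It remains to select leaders from this chain. Let $S'=\lfloor\log_2(\Delta/(4\epsilon))\rfloor$, so that $S'\geq1$ and $S'\leq S\leq S'+3$. For $t\in[0,S']$, put $j(t)=\lfloor\gamma t\rfloor+1\leq M$ and $\psi(t)=\tau_\Sigma(i_{j(t)},\beta_{j(t)})$. Each value of $j(t)$ is taken on an interval of length at most $1/\gamma$, so $\int_0^{S'}\psi\leq K/\gamma$.

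For $s\leq S'$, let $t_s$ minimize $\psi$ on $[s-1,s]$. For $S'<s\leq S$, let $t_s=t_{S'}$. Then $\sum_{s\leq S}\psi(t_s)\leq4K/\gamma$. Set $o_s=i_{j(t_s)}$. Since $t_s\geq s-4$ and $q^2\geq e^{-10}$,
\begin{equation*}
\beta_{j(t_s)}\geq\frac{q^2\,2^{t_s}\sigma^2}{36\mu\Delta\sqrt\kappa}\geq\frac{b_s}{C},\qquad C=\lceil576\,e^{10}\rceil .
\end{equation*}
By \eqref{eq:tau}, $\sqrt\kappa\sum_s\tau_\Sigma(o_s,b_s)\leq4C\sqrt\kappa\,K/\gamma\leq81CK$. The indices $j(t_s)$ are nondecreasing and $i_M=1$. The triangle inequality and \eqref{eq:chain} therefore give $\sum_sd(o_s,o_{s+1})\leq K$. Thus $\mathcal{T}_\Sigma\leq(81C+1)K$.
\end{proof}

The hard instance may use a different covariance in each block. This lets us pass to dependency graphs.

\begin{thm}\label{thm:dep}\textbf{(Minimax time under a dependency graph)}
There is a universal constant $c>0$ such that, under Assumptions~\ref{as:f}, \ref{as:net} and \ref{as:dep}, every $\chi$-padded network satisfies
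\begin{equation*}
\frac c\chi\,\mathcal{T}_H\leq K^\star_H\leq36\,\mathcal{T}_H .
\end{equation*}
\end{thm}
\begin{proof}
The upper bound follows as before from Lemmas~\ref{lem:weights} and \ref{lem:stage}. For the lower bound, let $\Sigma_j\in\mathcal{C}(H)$ be the matrix of Lemma~\ref{lem:glue} for $b=\beta_j$. The derivation of \eqref{eq:chain} did not use that the $\Sigma_j$ are equal. With $K=K^\star_H$, it yields $\sum_j\tau_H(i_j,\beta_j)\leq24\chi K$ and $\sum_jd(i_{j-1},i_j)\leq K$. The selection of leaders used only these two sums and \eqref{eq:tau}. Applied to $\tau_H$, it gives $\mathcal{T}_H\leq24\chi(81C+1)K$.
\end{proof}

Over long horizons the delays cease to matter, and the constant can be found exactly. Here we can also treat the setting of \cite{source}. By \emph{distinct objectives} we mean that $f=\frac1n\sum_if_i$, that each $f_i$ is $\mu$-strongly convex and $L$-smooth, and that the errors are $e_i=g_i-\nabla f_i$.

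\begin{thm}\label{thm:exact}\textbf{(Exact speedup)}
Fix the network and $\mu,L,\Delta,\sigma$. Let $\mathcal{R}_K$ be the minimax value of $\E\|\hat x-x^\star\|^2$ after $K$ slots under Assumptions~\ref{as:f}, \ref{as:net} and \ref{as:dep}, in the worst dimension. Then
\begin{equation*}
\lim_{K\to\infty}K\mathcal{R}_K=\frac{\sigma^2}{\mu^2}\,\nu,
\end{equation*}
where $\nu=1/\vartheta(H)$ for a shared objective, and $\nu=n^{-2}\max_{\Sigma\in\mathcal{C}(H)}\one^T\Sigma\one$ for distinct objectives. The two values agree if $H$ is vertex-transitive.
\end{thm}
\begin{proof}
Use the weights of Lemma~\ref{lem:weights} in the first case and uniform weights in the second. Let $D$ be the diameter of the network, and fix $T\geq1$. In $T+2D$ slots, agent $1$ obtains an unbiased estimate of $\nabla f$ with variance at most $v^2=\sigma^2\nu/T$. It takes gradient steps from $x_0=0$ with steplengths $\alpha_k=1/(\mu(k+\kappa))\leq1/L$. An exact step contracts the distance to $x^\star$ by $1-\alpha_k\mu$. So $E_k=\E\|x_k-x^\star\|^2$ satisfies
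\begin{equation*}
(k+\kappa)^2E_{k+1}\leq(k+\kappa-1)^2E_k+v^2/\mu^2 .
\end{equation*}
Hence $E_k\leq2\kappa^2\Delta/(\mu k^2)+v^2/(\mu^2k)$. Taking $k=\lfloor K/(T+2D)\rfloor$ gives $\limsup K\mathcal{R}_K\leq(1+2D/T)\sigma^2\nu/\mu^2$, and $T$ is arbitrary.

For the lower bound, we choose $\Sigma\in\mathcal{C}(H)$ and $z\in\R^n$ with $\one^Tz=n$ and $\Sigma\succeq\nu zz^T$. In the first case, take $z=\one$ and a matrix that attains $\vartheta(H)$. In the second, take a maximizer of $\one^T\Sigma\one$ and $z=n\Sigma\one/(\one^T\Sigma\one)$. The matrix inequality is then the Cauchy--Schwarz inequality.

Let $p=1$, $f_i(x)=\frac\mu2(x-\omega z_i)^2$ with $|\omega|\leq\sqrt{2\Delta/\mu}$, and $(e_i)_i\sim\mathcal{N}(0,\sigma^2\Sigma)$. Then $x^\star=\omega$. As in Step 2 of Lemma~\ref{lem:hide}, the replies of one slot can be simulated from one observation with law $\mathcal{N}(\omega,\sigma^2\nu/\mu^2)$. Fix a smooth prior density for $\omega$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality \cite{gill} bounds the Bayes risk from below by $(K\mu^2/(\sigma^2\nu)+I_0)^{-1}$, which gives the matching lower limit.

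Finally, let $H$ be vertex-transitive. Averaging a minimizer of \eqref{eq:minimax} over the automorphisms of $H$ shows, by convexity, that $w=\one/n$ is a minimizer.
\end{proof}

Since $\nu=1$ for a single agent, the speedup is $1/\nu$. The factor $n$ of \cite{source} is the case in which $H$ has no edges.

We close with the intermittent communication model of \cite{wbss}. There, $n$ agents with independent errors run $R$ rounds of $Q$ slots each, and they share all their information at the end of every round.

\begin{cor}\label{cor:inter}\textbf{(Intermittent communication)}
There is a universal constant $c_0>0$ such that the following holds for all $n,Q,R\geq1$ and $L,\Gamma,\sigma>0$, in sufficiently large dimension. For every randomized method, there are a convex $L$-smooth $f$ with $\|x^\star\|\leq\Gamma$ and independent Gaussian errors of variance at most $\sigma^2$ such that
\begin{equation*}
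\E F(\hat x)\geq c_0\min\Big\{\frac{L\Gamma^2}{R^2},\ \frac{\sigma\Gamma}{\sqrt{QR}}\Big\}.
\end{equation*}
\end{cor}
\begin{proof}
Let $\epsilon$ be the right-hand side, and set $\Delta=8\epsilon$, $\mu=\Delta/\Gamma^2$ and $\Sigma_j=I$. For small $c_0$, we have $\kappa\geq R^2/(8c_0)\geq2$. The hard instance has $\|x^\star\|^2\leq\Delta/\mu=\Gamma^2$, $M>\sqrt\kappa/21$ and $\beta_j\geq\beta_1\geq QR/(2304c_0^2\sqrt\kappa)$.

Let $k_0=1$. Let $k_j$ be the smaller of $k_{j-1}+\lceil\beta_1\rceil$ and the first slot after $k_{j-1}$ that begins a round. Put $U_j=\{(i,k):k\geq k_j\}$. If $P\notin U_j$, its predecessors in $U_{j-1}$ are fewer than $\beta_1$ queries of a single agent, so \eqref{eq:budget} holds. If the output slot $QR+1$ were at least $k_M$, we would have
\begin{equation*}
M\leq R+\frac{QR}{\beta_1}\leq\big(\sqrt{8c_0}+2304c_0^2\big)\sqrt\kappa,
\end{equation*}
which is false for small $c_0$. Lemma~\ref{lem:hide} completes the proof.
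\end{proof}

The corresponding term in \cite{wbss} has $R^2\log^2n$ in place of $R^2$, and this is the only gap between their lower and upper bounds. Hence the better of accelerated mini-batch SGD and accelerated SGD on one machine is optimal up to a universal constant.

\section{Examples}
\label{sec:ex}

We evaluate the bounds in three cases. Put $Z=\sigma^2/(\mu\epsilon)$, so that $b_S\asymp Z/\sqrt\kappa$.

\emph{Dense dependence.} If $H$ is a cycle of length five, the speedup is $\sqrt5$. More generally, a vertex-transitive self-complementary graph, such as a Paley graph, has $\vartheta(H)=\sqrt n$ \cite{lovasz}. Each agent may then depend on half of the others in an unknown way. Even so, Theorem~\ref{thm:exact} gives a speedup of exactly $\sqrt n$, for shared and for distinct objectives.

\emph{Equal delays.} Let $d(i,l)=D\geq1$ for all $i\neq l$, and let $H$ be arbitrary. Then $\chi=1$ and $\tau_H(o,b)\asymp1+\min\{b,D\}+b/\vartheta(H)$ for every $o$. Summing over the stages in Theorem~\ref{thm:dep} gives
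\begin{equation*}
\begin{split}
K^\star_H\asymp{}&\sqrt\kappa\log\frac\Delta\epsilon+\frac Z{\vartheta(H)}\\
&+D\sqrt\kappa\,\log\Big(1+\min\Big\{\frac\Delta\epsilon,\frac Z{D\sqrt\kappa}\Big\}\Big).
\end{split}
\end{equation*}
The three terms are the costs of optimization, sampling and communication. Dependence enters only through $\vartheta(H)$.

\emph{A path with local dependence.} Let $d(i,l)=|i-l|$. Let distinct agents be adjacent in $H$ when $|i-l|<r$, for an integer $1\leq r\leq n$. An interval $A$ contains $\lceil|A|/r\rceil$ pairwise nonadjacent agents and is covered by as many cliques. The Lov\'asz number lies between these two counts \cite{lovasz}, so $\vartheta(H[A])=\lceil|A|/r\rceil$. It follows that $\tau_H(o,b)\asymp1+\min\{b,\sqrt{rb}\}+rb/n$, and
\begin{equation*}
K^\star_H\asymp\sqrt\kappa\log\frac\Delta\epsilon+\min\big\{Z,\ \kappa^{1/4}\sqrt{rZ}\big\}+\frac{rZ}n .
\end{equation*}
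The path is eventually worth about $n/r$ independent agents. When the middle term dominates, lengthening the path improves the time by at most a constant factor.

\section{Conclusion}
\label{sec:concl}

For a shared, smooth and strongly convex objective, we determined the minimax time of distributed stochastic optimization for every delay network and every known covariance bound. A nested accelerated method with weighted batches is optimal up to a universal constant. When only a dependency graph is known, the network is asymptotically worth a mini-batch whose size is the Lov\'asz number of that graph.

The results have limits. The finite-time lower bounds use high dimension and a noise covariance that varies with the query point, so purely additive noise may allow faster methods. For distinct local objectives, we determined only the asymptotic risk. We also do not know whether the factor $\chi$ in Theorem~\ref{thm:dep} can be removed on networks such as expanders.

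\end{document}
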